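\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Sam}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}

\title{A Direct Proof of Convergence for\\ Wqo-Tractable Learning Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, directly from the definitions, of the theorem of L\"oding, Madhusudan, and Neider that wqo-tractable learning frameworks have convergent learners. One argument covers both the initial queries and the later rounds, and it needs no auxiliary lemmas. It also yields more: a single learner, which sees only the current sample, serves all targets, and after finitely many rounds it has found a solution or holds a sample showing that none exists.
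\end{abstract}

\section{Introduction}

In counterexample-guided inductive synthesis~\cite{solar}, a learner proposes candidates and a teacher answers each wrong candidate with evidence against it. When there are infinitely many candidates, this exchange need not end~\cite{jha}. L\"oding, Madhusudan, and Neider~\cite{alf} introduced \emph{abstract learning frameworks} (ALFs) to study it independently of any application, and proved three convergence theorems. The first concerns transfinite runs, and the second generalizes learning by enumeration~\cite{gold}. The third, based on well-quasi-orders, is their new recipe for convergence and is our main subject. We prove all three, under their original numbers.

The only earlier proof of the third theorem that we know is the original one, which has three layers. A lemma proved by transfinite induction transfers progress and honesty from the teacher to the run. A second lemma gives convergence from a sample whose consistent hypotheses lie in a fixed well-quasi-ordered set. Finally, a learner with two phases first asks finitely many initial queries and then hands over to the learner of the second lemma. The handover requires remembering which order was adopted, although a learner is by definition a function of the current sample. Choosing the order afresh in each round can fail (Example~\ref{ex:switch}).

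\smallskip
\noindent\textbf{The simplification:~~}
The initial queries, ordered by equality, are themselves a well-quasi-ordered set. We put this set at the end of a list of all the others and let the learner use the first entry that fits its sample. There is then one rule to analyze, and the handover and the notion of convergence from a sample disappear. Moreover, instead of maintaining a progress invariant, we show that some concept is proposed \emph{twice}, which can happen only to a target. Honesty and realizability enter only in the last sentence of the proof.

The ingredients have earlier sources. Playing a comparable pair of hypotheses against maximality is the idea of~\cite{alf}, and we keep it. Using the first applicable entry of a well-ordered list is a standard way to obtain memoryless strategies in infinite games~\cite{galvin,zielonka}, isolated explicitly by Dittmann~\cite{dittmann}. Lu~\cite{lu} uses a related selection of least evidence for online prediction. Our contribution is to arrange these ideas so that one argument proves the whole theorem.

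\section{Learning Frameworks and Their Runs}

We recall the definitions of~\cite{alf}. We work in ZFC; all spaces are sets, and there is at least one hypothesis.

\begin{definition}[ALF]
An ALF $\A$ consists of a set $\Con$ of concepts, a set $\Hyp$ of hypotheses, a join semilattice $(\Sam,\sqcup)$ of samples with least element $\bot$, and maps $\gamma\colon\Hyp\to\Con$ and $\kappa\colon\Sam\to2^{\Con}$ with $\kappa(\bot)=\Con$ and $\kappa(S\sqcup S')=\kappa(S)\cap\kappa(S')$. The sample space is \emph{complete} if all joins exist and $\kappa$ turns them into intersections.
\end{definition}

We write $V(S)=\{H\in\Hyp\mid\gamma(H)\in\kappa(S)\}$ for the set of hypotheses \emph{consistent} with $S$, and call $S$ \emph{realizable} if $V(S)\neq\emptyset$. A \emph{target specification} is a set $\T\subseteq\Con$. We abbreviate $\gamma(H)\in\T$ to $H\in\T$, and call $\T$ \emph{realizable} if such an $H$ exists.

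\begin{definition}[Learners and teachers]
A \emph{learner} is a map $\lambda\colon\Sam\to\Hyp$. It is \emph{consistent} if $\lambda(S)\in V(S)$ for each realizable $S$. A \emph{teacher} for $\T$ is a map $\tau\colon\Hyp\to\Sam$ such that, for each $H\in\Hyp$:
\begin{description}
\item[Progress:] if $H\in\T$ then $\tau(H)=\bot$, and otherwise $H\notin V(\tau(H))$;
\item[Honesty:] $\T\subseteq\kappa(\tau(H))$.
\end{description}
\end{definition}

\paragraph{Runs.}
The \emph{run} of $\lambda$ against $\tau$ is given by $S_0=\bot$, $H_n=\lambda(S_n)$, and $S_{n+1}=S_n\sqcup\tau(H_n)$. The learner \emph{converges} for $\T$ if, against every teacher for $\T$, we have $H_n\in\T$ for some $n\in\mathbb N$. Since $S_n$ is the join of the first $n$ answers,
\begin{equation}\label{eq:run}
V_n:=V(S_n)=\bigcap_{i<n}V(\tau(H_i)).
\end{equation}
In particular, the sets $V_n$ decrease, and by honesty each contains all target hypotheses.

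\begin{remark}\label{rem:repeat}
If $i<j$, $H_j\in V_j$, and $\gamma(H_i)=\gamma(H_j)$, then $H_i\in\T$. Indeed, $H_j$ lies in $V(\tau(H_i))$ by~\eqref{eq:run}, hence so does $H_i$, and progress allows this only for targets.
\end{remark}

\section{Convergence by Repetition}

Each proof in this section finds a repetition in the run. For the first two theorems, the counting arguments of~\cite{alf} provide it. The proof of the third does not depend on them.

Over a complete sample space, the run extends to all ordinals by taking, at each limit, the join of the earlier samples. By induction, $S_\alpha$ is again the join of all earlier answers, so \eqref{eq:run} and Remark~\ref{rem:repeat} hold for ordinal indices.

\begin{theorem}
If $\Sam$ is complete, $\T$ is realizable, and $\lambda$ is consistent, then against every teacher, $H_\alpha\in\T$ for some ordinal $\alpha$.
\end{theorem}
\begin{proof}
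Each $V_\alpha$ contains a target, so $H_\alpha\in V_\alpha$. The ordinals do not inject into the set $\Hyp$, so a hypothesis repeats and Remark~\ref{rem:repeat} applies. \qed
\end{proof}

\subsubsection{Finite Spaces and Occam Learners}
If $\Hyp$ or $\Con$ is finite, a concept repeats in finite time, so every consistent learner converges for every realizable $\T$. More generally, a \emph{complexity ordering} is a total quasi-order $\preceq$ on $\Hyp$ in which every set $\{H'\mid H'\preceq H\}$ is finite. An \emph{Occam learner} maps each realizable $S$ to a $\preceq$-least element of $V(S)$.

\begin{theorem}\label{thm:occam}
For realizable $\T$, an Occam learner converges to a $\preceq$-least target hypothesis.
\end{theorem}
\begin{proof}
Every target hypothesis $T$ lies in every $V_n$, so $H_n\preceq T$ for all $n$. Thus only finitely many hypotheses occur, and one repeats. It is a target by Remark~\ref{rem:repeat}, and it lies below every $T$. \qed
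\end{proof}

\subsubsection{Well-Quasi-Orders}
A \emph{well-quasi-order} (wqo) is a reflexive, transitive relation $\preceq$ such that every infinite sequence $x_0,x_1,\ldots$ has $x_i\preceq x_j$ for some $i<j$. We call $H$ \emph{maximal} in a set $X$ of hypotheses if $H\in X$ and every $H'\in X$ with $H\preceq H'$ satisfies $\gamma(H')=\gamma(H)$. This covers maximal elements of partial orders, and it permits ties between representations of one concept. Other ties are treated in Section~\ref{sec:variations}.

\begin{definition}
A set $\W\subseteq\Hyp$ is \emph{wqo-tractable} if it carries a wqo $\preceq_\W$ in which every nonempty set $V(S)\subseteq\W$ has a maximal element. An ALF is \emph{wqo-tractable} if there is a finite set $F\subseteq\Hyp$ such that every $V(S)$ disjoint from $F$ is wqo-tractable.
\end{definition}

Theorem~3 of~\cite{alf} states that for every wqo-tractable ALF and every realizable $\T$, some learner converges. It is contained in the following statement.

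\begin{theorem}\label{thm:main}
Every wqo-tractable ALF has a consistent learner $\lambda$ such that, for every $\T$ and every teacher for $\T$, there is an $n\in\mathbb N$ with $H_n\in\T$ or $V_n=\emptyset$. In particular, $\lambda$ converges for every realizable $\T$.
\end{theorem}
\begin{proof}
Arrange the nonempty sets $V(S)$ disjoint from $F$ in a well-ordered list, each with a wqo witnessing its tractability. Append $F$ as the last entry, ordered by equality, which is a wqo as $F$ is finite. For realizable $S$, let $\W(S)$ be the first entry containing $V(S)$, or $F$ if there is none, and let
\[
\lambda(S)\ \text{ be a $\preceq_{\W(S)}$-maximal element of }\ V(S)\cap\W(S).
\]
If $V(S)$ misses $F$, it is itself on the list, and such an element exists by tractability of $\W(S)$. Otherwise $\W(S)=F$, and any element of $V(S)\cap F$ will do. On unrealizable samples, $\lambda$ is arbitrary.

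Consider a run in which no $V_n$ is empty. As the $V_n$ decrease, $\W(S_n)$ never moves later in the list, so it equals a fixed $\W$ from some round $m$ on. Since $\preceq_\W$ is a wqo, $H_i\preceq_\W H_j$ for some $j>i\geq m$. Now $H_j\in V_j\cap\W\subseteq V_i\cap\W$, and $H_i$ is maximal in the latter set. Hence $\gamma(H_i)=\gamma(H_j)$, and $H_i\in\T$ by Remark~\ref{rem:repeat}.

If $\T$ is realizable, then by honesty and~\eqref{eq:run} no $V_n$ is empty. \qed
\end{proof}

\section{Invariant Synthesis with Hyperrectangles}

We illustrate the stronger conclusion on the main example of~\cite{alf}. Concepts are subsets of $\mathbb Z^d$. Hypotheses are \emph{hyperrectangles}, that is, products of $d$ possibly empty or unbounded integer intervals. As in ICE learning~\cite{ice}, a sample is a set of constraints on a concept $C$, each of the form $x\in C$, $x\notin C$, or $x\in C\Rightarrow y\in C$. Join is union.

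Take $F=\{\emptyset\}$. A sample that excludes $\emptyset$ contains a constraint $p\in C$. Recording the distances from $p$ to the faces identifies the hyperrectangles containing $p$, under inclusion, with $(\mathbb N\cup\{\infty\})^{2d}$. This is a wqo, because finite products of wqos are wqos~\cite{higman}. The union of a nonempty chain of consistent hyperrectangles is a consistent hyperrectangle, so Zorn's lemma gives maximal ones for each realizable sample. The ALF is therefore wqo-tractable.

Here every entry before $F$ is ordered by inclusion, so the arrangement of the list is irrelevant. The learner proposes $\emptyset$ while that is consistent, and any maximal consistent hyperrectangle afterwards. When the targets are the inductive invariants proving a program correct, Theorem~\ref{thm:main} says that finitely many rounds produce such an invariant or a sample showing that no hyperrectangle is one.

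\section{Variations and Limitations}\label{sec:variations}

\subsection{Variations of the Statement}

Read literally, Theorem~3 of~\cite{alf} lets the learner depend on $\T$. It then holds for every ALF, since a constant map to a target hypothesis converges. The intended learner does not know $\T$, and Theorem~\ref{thm:main} provides one. For countable $\Hyp$ and realizable $\T$, so does enumeration (Theorem~\ref{thm:occam}); Theorem~\ref{thm:main} needs neither assumption.

The \emph{general ALFs} of~\cite{alf} require only $\kappa(S\sqcup S')\subseteq\kappa(S)\cap\kappa(S')$, and strengthen honesty so that joins of answers are consistent with all targets. Our proofs apply to them as well. They use \eqref{eq:run} only to know that $V_j\subseteq V_i\cap V(\tau(H_i))$ for $i<j$ and that every $V_j$ contains the target hypotheses, and both facts remain true.

\subsection{Limitations}

Like the original theorem, Theorem~\ref{thm:main} makes no claim of computability. The well-ordered list is the one ingredient that the original proof does not have. It cannot be replaced by simply using the order attached to the current sample.

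\begin{example}\label{ex:switch}
Let $\Con=\Hyp=\mathbb N\cup\{\infty\}$ and $\gamma=\mathrm{id}$. Let $\Sam=\mathbb N$ with maximum as join, and $\kappa(n)=\{n,n+1,\ldots\}\cup\{\infty\}$. Take $F=\{0\}$. The well-order
\[
n+1\prec n+2\prec\cdots\prec\infty\prec n
\]
makes $V(n)$ tractable: the greatest element of $V(m)$ is $n$ for $m=n$, and $\infty$ for $m>n$. Let $\T=\{\infty\}$, $\tau(n)=n+1$, and $\tau(\infty)=0$. A learner that uses the order of $V(n)$ on the sample $n$ proposes $0,1,2,\ldots$ and never converges. With the list $V(1),V(2),\ldots,F$, our learner proposes $0,1,\infty$.
\end{example}

One could also weaken maximality, asking only that $H\preceq H'$ imply $H'\preceq H$ within $X$. The proof of Lemma~2 in~\cite{alf} excludes this reading, since it takes $H_i\preceq H_j$ for two distinct concepts to contradict maximality. Under the weaker reading, the literal statement still holds by the constant learner, but a learner independent of $\T$ need not exist.

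\begin{example}
Let $\Con=\Hyp=\mathbb R$ and $\gamma=\mathrm{id}$. Samples are finite sets of reals under union, with $\kappa(S)=\mathbb R\setminus S$. The relation holding between all pairs is a wqo in which every element is maximal in the weaker sense. Given any learner $\lambda$, put $R_0=\emptyset$ and $R_{n+1}=R_n\cup\{\lambda(R_n)\}$, and pick a real $t$ outside the countable set $\bigcup_nR_n$. Let $\T=\{t\}$, $\tau(t)=\emptyset$, and $\tau(H)=\{H\}$ for $H\neq t$. The run has $S_n=R_n$, so $t$ is never proposed.
\end{example}

\section{Conclusions}

The convergence theorems for ALFs all come from finding a repeated concept in the run. For wqo-tractable frameworks, treating the initial queries as one more well-quasi-ordered set gives this repetition in a single argument. The resulting learner needs no memory beyond its sample and no knowledge of the target, and its runs also expose unrealizable specifications in finite time.

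\end{document}
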